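\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\epsilon}
\newcommand{\qed}{\hfill$\Box$\par}
\newcommand{\im}{\mathrm{Im}\,}

\begin{document}
\title{A One-Sided Mellin Approach to Estimating the Null Parameters When the Non-null Variances Are Unrestricted}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin, Peng and Wang \cite{JPW} estimated the null mean and variance in a Gaussian mixture whose non-null effects have elevated means. Their consistency theorem needs a known bound $A$ on all variances, together with a sparsity, gap or smoothness condition. They left open whether the bound can be relaxed. We remove the bound and all three conditions by applying a Mellin transformation to the observations on one side of a cut point. If at most a proportion $\eps\le\eps_0<1/2$ of the effects are non-null, the minimax rates are $n^{-1/2}+\eps/\sqrt{\log(e+n\eps^2)}$ for the mean and $n^{-1/2}+\eps/\log(e+n\eps^2)$ for the variance, and they are attained without knowing $\eps$. We also find exactly what a variance bound is worth: for fixed $\eps$ and null variance $\sigma_0^2<A$, it multiplies the two asymptotic minimax errors by $(1-\sigma_0^2/A)^{1/4}$ and $(1-\sigma_0^2/A)^{1/2}$. Finally, we allow the null effects to be a minority. The null mean can be estimated uniformly consistently if and only if $(1-\eps)\log n\to\infty$.
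\end{abstract}

\begin{quote}\small
{\bf Keywords}: empirical null, first passage time, heat equation, Mellin transformation, minimax rate.

{\bf AMS subject classifications}: Primary 62G05, 62C20; secondary 62G35.
\end{quote}

\section{Introduction}
When many hypotheses are tested at once, the null distribution of the test statistics $X_1,\ldots,X_n$ often differs from the one that theory predicts. Efron \cite{Efron} therefore proposed to treat it as a normal distribution with unknown mean $u_0$ and variance $v_0=\sigma_0^2$. Write $\phi_{u,v}$ for the density of $N(u,v)$. We take the $X_j$ to be independent with density
\begin{equation}\label{model}
f=(1-\eps)\phi_{u_0,v_0}+\eps\int\phi_{u,v}\,dH(u,v),
\end{equation}
where $H$ is the unknown distribution of the means and variances of the non-null effects.

\subsection{Gaussian mixtures with elevated means}
The null parameters are meaningful only under some constraint on $H$. We study the constraint of elevated means (GEM), introduced by Jin, Peng and Wang \cite{JPW}.

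\begin{definition}
For $0<\eps<1$ and $0<A\le\infty$, let $\Lambda(\eps,A)$ be the class of densities (\ref{model}) with $u_0\in\mathbb R$, $0<v_0\le A$ and $P_H(u\ge u_0,\ 0<v\le A)=1$. We write $\Lambda(\eps)=\Lambda(\eps,\infty)$.
\end{definition}

Since $H$ may put mass at $(u_0,v_0)$, the number $\eps$ is an upper bound on the proportion of non-null effects, and the classes increase with $\eps$. A supremum over a class runs over all triples $(u_0,v_0,H)$. In \cite{JPW} the inequality $u>u_0$ is strict. Our lower bounds hold in that case too, because a small shift of $H$ changes the law of the sample arbitrarily little in total variation.

\subsection{Fourier approaches and their limits}
The estimators of \cite{JPW} are built from $n^{-1}\sum_j\exp\{-(1+i)tX_j/\sqrt2\}$, with $t^2$ a multiple of $\log n$ smaller than $(\log n)/A$. Theorem 2.1 of that paper shows that they are uniformly consistent when $\eps\le\eps_0<1/2$, $A<\infty$, $u_0\ge-A$, and one of the following holds:
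\begin{description}
\item[a.] $\eps\sqrt{\log n}\to0$;
\item[b.] the non-null means exceed $u_0$ by a large enough multiple of $\log\log n/\sqrt{\log n}$;
\item[c.] the conditional law of $v$ given $u$ satisfies a Fourier decay condition.
\end{description}
Whether the bound on the non-null variances can be significantly relaxed is posed as an open question in \cite[Section 2.1]{JPW}. Without the bound the statistic need not have an expectation. For instance, $\Lambda(\eps)$ allows shifted Student and Cauchy alternatives.

Other work on the empirical null concerns different models. Jin and Cai \cite{JC,CJ} assume that non-null variances are at least $v_0$, and impose regularity conditions on $H$. Kotekal and Gao \cite{KG} allow arbitrary shifts with a common variance and find the minimax rates; see also \cite{CCNT} for the variance and \cite{WCG} for confidence intervals. Our rates for $\eps\le\eps_0$ have the same form as theirs, but neither model contains the other. These papers use the characteristic function at high frequency, where a component with variance below $v_0$ overwhelms the null.

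Carpentier, Delattre, Roquain and Verzelen \cite{CDRV} study one-sided contamination, in which the non-null distributions are shifts of the null or stochastically dominate it. A normal distribution with $v\ne v_0$ does neither. We know of no earlier minimax result for GEM, with or without a variance bound.

\subsection{A one-sided Mellin approach}
Let $Z\sim N(0,1)$. Let $T_x$ be the time at which a Brownian motion started from $x\ge0$ first reaches $0$. It has the law of $x^2/Z^2$, and for $x>0$ its density $\nu_x$ satisfies
\begin{equation}\label{levy}
\nu_x(t)=\frac{x\,e^{-x^2/(2t)}}{\sqrt{2\pi t^3}}\le\min\Bigl(\frac1{2x^2},\frac1t\Bigr),\qquad P(T_x>t)\le\frac x{\sqrt t}.
\end{equation}
Suppose that $\Psi$ vanishes on $[0,\infty)$ and that $E|\Psi(\sqrt wZ)|$ is bounded for $w\le v$. A path from $x$ must pass through $0$ before it becomes negative. So the strong Markov property gives
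\begin{equation}\label{sweep}
E\Psi(x+\sqrt vZ)=E[h(v-T_x);\,T_x<v],\qquad\mbox{where } h(w)=E\Psi(\sqrt wZ).
\end{equation}
In words, to the left of a cut point $a\le u_0$, every component of $f$ looks like a scale mixture of normals centered at $a$, of total mass at most one. An atom of the mixing distribution remains an atom if its mean equals $a$. Otherwise it is spread out.

Atoms of a scale mixture can be found with the bounded functions $|x|^{2is}$. Put
\[
m(s)=E[|Z|^{2is};Z<0]=\frac{2^{is}\,\Gamma(\frac12+is)}{2\sqrt\pi},\qquad
\frac1{|m(s)|}=2\sqrt{\cosh\pi s}\le2e^{\pi|s|/2}.
\]
For $\tau\ge1$ and a real function $\gamma(y)=\int_{-b}^b\hat\gamma(\lambda)e^{i\lambda y}d\lambda$, define
\begin{equation}\label{mellin}
\Psi_{\gamma,\tau}(x)=1_{\{x<0\}}\int_{-b}^b\hat\gamma(\lambda)\frac{|x|^{2i\lambda\tau}}{m(\lambda\tau)}\,d\lambda,
\qquad\mbox{so that}\quad E\Psi_{\gamma,\tau}(\sqrt wZ)=\gamma(\tau\log w).
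\end{equation}
We mostly take $\gamma$ to be the Fej\'er kernel
\[
k(y)=\Bigl(\frac{\sin(y/2)}{y/2}\Bigr)^2=\int_{-1}^1(1-|\lambda|)e^{i\lambda y}\,d\lambda .
\]
Our basic statistic and its expectation are
\[
S_n(a,v)=\frac1n\sum_{j=1}^n\Psi_{k,\tau}\Bigl(\frac{X_j-a}{\sqrt v}\Bigr),\qquad S(a,v)=ES_n(a,v).
\]
By (\ref{sweep}) and (\ref{mellin}), when $a\le u_0$ the non-null effects contribute between $0$ and $\eps$ to $S(a,v)$, whatever their variances. The null effects contribute a peak of height $1-\eps$ at $(u_0,v_0)$. We move $a$ from left to right until the peak appears.

Several ingredients come from elsewhere. Belomestny and Schoenmakers \cite{BS} used the Mellin transformation for centered normal scale mixtures. Nguyen and Nguyen \cite{NN} used stopped Brownian motion, as in (\ref{sweep}), to study identifiability of location-scale mixtures. Estimating a smallest mean by scanning tests from the left is the strategy of \cite{CDRV}. Our adaptive estimator uses the neighborhood method of Donoho \cite{Donoho}. Our lower bounds use the duality between two-point bounds and linear statistics; see \cite{DL,PW}.

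Section \ref{sec:main} gives the minimax rates and the exact effect of a variance bound. Section \ref{sec:minor} treats the case where the null effects are a minority. All proofs are in Section \ref{sec:proofs}.

\section{Main results}\label{sec:main}
\subsection{Framework}
Fix $\eps_0\in(0,1/2)$ and let $\eps\le\eps_0$. All of $\eps$, $u_0$, $v_0$ and $H$ may depend on $n$. We measure errors by $|\hat u-u_0|/\sigma_0$ and $|\log(\hat v/v_0)|$, which do not depend on the origin or unit of measurement. Let $F$ be the distribution function of $f$, let $F_n$ be its empirical version, and write $\|\cdot\|$ for the supremum norm on $\mathbb R$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} states that
\begin{equation}\label{dkw}
P(\|F_n-F\|\ge\Delta)\le2e^{-2n\Delta^2}.
\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{The stochastic term}
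The fluctuation of $S_n$ is controlled at all locations and scales at once, and $H$ does not enter the bound.

\begin{lemma}\label{lem:stoch}
There is an absolute constant $C_0$ such that, for all $\tau\ge1$, the function $\Psi_{k,\tau}$ is continuous and
\[
\sup_{a\in\mathbb R,\ v>0}|S_n(a,v)-S(a,v)|\le C_0e^{4\tau}\|F_n-F\|.
\]
\end{lemma}

\subsection{The bias term}
Let $D_x=-\tau\log(1-T_x/\tau)$ if $T_x<\tau$, and $D_x=\infty$ otherwise. Put $K(x,y)=Ek(y-D_x)$, with $k(-\infty)=0$. For $a\le u_0$, (\ref{sweep}) and (\ref{mellin}) give
\begin{equation}\label{decomp}
0\le S(a,v)-(1-\eps)K(x,y)\le\eps,\qquad x=\frac{\sqrt\tau(u_0-a)}{\sigma_0},\quad y=\tau\log\frac{v_0}v .
\end{equation}

\begin{lemma}\label{lem:K}
There are absolute constants such that, for all $\tau\ge1$, $x\ge0$ and $y\in\mathbb R$,
\[
K(x,y)\le\frac C{x^2+|y|},\qquad|K(x,y)-k(y)|\le Cx,\qquad1-K(x,y)\ge c\min(1,x).
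\]
\end{lemma}

Given $(\eps,\tau,\zeta)$, call a pair $(a,v)$ {\it accepted} if
\[
S_n(a,v)\ge1-\eps-\zeta\qquad\mbox{and}\qquad|S_n(a,ve^{1/\tau})-S_n(a,ve^{-1/\tau})|\le\eps+2\zeta .
\]
The first condition asks for a peak, and the second asks that it be centered.

\begin{lemma}\label{lem:accept}
Let $f\in\Lambda(\eps)$ with $\eps\le\eps_0$, let $\tau\ge1$, and suppose that $\sup|S_n-S|\le\zeta\le(1-2\eps_0)/4$. Then $(u_0,v_0)$ is accepted, and every accepted pair with $a\le u_0$ satisfies
\[
\sqrt\tau\,\frac{u_0-a}{\sigma_0}+\tau\Bigl|\log\frac v{v_0}\Bigr|\le C(\eps+\zeta),
\]
where $C$ depends only on $\eps_0$.
\end{lemma}

For a tolerance $\Delta>0$, set
\begin{equation}\label{tuning}
\tau=1+\tfrac18\max\{0,\log(\eps/\Delta)\},\qquad\zeta=C_0e^{4\tau}\Delta .
\end{equation}
We define two estimators of $(u_0,v_0)$. Each takes the value $(0,1)$ if the object it asks for does not exist.
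\begin{itemize}
\item The {\it scan estimator} is the accepted pair with the smallest $a$, with ties broken by the smallest $v$.
\item The {\it adaptive estimator} does not use $\eps$. Find the smallest $\eps'$ in the grid $\{\min(j\Delta,\eps_0):j\ge1\}$ for which some member of $\Lambda(\eps')$ has a distribution function $\tilde F$ with $\|F_n-\tilde F\|<\Delta$. Report the null parameters of that member. For measurability, take the first such member in a fixed countable dense subfamily.
\end{itemize}

\begin{thm}\label{thm:upper}
Fix $\eps_0\in(0,1/2)$. There are constants $c,C$, depending only on $\eps_0$, such that for all $\Delta\le c$, $\eps\le\eps_0$ and $f\in\Lambda(\eps)$, both estimators satisfy
\begin{equation}\label{det}
\sqrt\tau\,\frac{|\hat u-u_0|}{\sigma_0}+\tau\Bigl|\log\frac{\hat v}{v_0}\Bigr|\le C(\eps+\Delta)\qquad\mbox{whenever }\|F_n-F\|<\Delta .
\end{equation}
In particular, fix $\alpha\in(0,1)$ and take $\Delta=\sqrt{\log(2/\alpha)/(2n)}$. For $n\ge n_0$, with probability at least $1-\alpha$,
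\begin{equation}\label{rates}
\frac{|\hat u-u_0|}{\sigma_0}\le C'\Bigl(\frac1{\sqrt n}+\frac\eps{\sqrt L}\Bigr),\qquad
\Bigl|\log\frac{\hat v}{v_0}\Bigr|\le C'\Bigl(\frac1{\sqrt n}+\frac\eps L\Bigr),\qquad L=\log(e+n\eps^2),
\end{equation}
where $n_0$ and $C'$ depend only on $\eps_0$ and $\alpha$.
\end{thm}

With $\Delta=n^{-1/3}$ and $\eps=\eps_0$, both estimators are uniformly consistent over all of $\Lambda(\eps_0)$. This answers the question in \cite{JPW}: neither the variance bound nor any of the conditions (a)--(c) is needed.

Since (\ref{det}) is deterministic, it also applies to dependent test statistics. Suppose that the $X_j$ are $m$-dependent with marginal density $f$, as in the block dependence simulated in \cite{JPW}. Splitting them into $m+1$ subsequences of independent variables gives $E\|F_n-F\|\le C\sqrt{(m+1)/n}$. With $\Delta$ a large multiple of this bound, (\ref{rates}) holds with $n/(m+1)$ in place of $n$.

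\subsection{Optimality of the rates}
\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $n\ge1$, $0<\eps\le1/2$, $0<A\le\infty$ and all estimators $\hat u$ and $\hat v$,
\[
\sup_{\Lambda(\eps,A)}P\Bigl(\frac{|\hat u-u_0|}{\sigma_0}\ge\frac c{\sqrt n}+\frac{c\eps}{\sqrt L}\Bigr)\ge\frac25,\qquad
\sup_{\Lambda(\eps,A)}P\Bigl(\Bigl|\log\frac{\hat v}{v_0}\Bigr|\ge\frac c{\sqrt n}+\frac{c\eps}L\Bigr)\ge\frac25 .
\]
\end{thm}

\subsection{The exact effect of a variance bound}
By Theorems \ref{thm:upper} and \ref{thm:lower}, a variance bound leaves the rates unchanged. It does change the constants. To describe them we introduce a limit problem in which $n$, $A$ and $v_0$ do not appear.

Let $\mathcal B$ be the set of entire functions $\gamma$ that are nonnegative and integrable on $\mathbb R$ and satisfy $|\gamma(y)|\le Ce^{b|\im y|}$ on $\mathbb C$, for some $C$ and some $b<1$. Bernstein's inequality \cite[Chapter 11]{Boas} says that $\|g'\|\le\|g\|$ for a function $g$ of exponential type at most $1$. Applied to $\gamma-\|\gamma\|/2$, it gives
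\begin{equation}\label{bern}
\|\gamma'\|\le\|\gamma\|/2 .
\end{equation}
In particular, $\gamma$ is Lipschitz and tends to $0$ at $\pm\infty$. Put $P_x\gamma(y)=E\gamma(y-T_x)$. Since $P_{x+x'}=P_xP_{x'}$, the norm $\|P_x\gamma\|$ is nonincreasing in $x$.

\begin{definition}
Fix $\eps\in(0,1/2)$. A point $(d,y)\in[0,\infty)\times\mathbb R$ is resolvable if some $\gamma\in\mathcal B$ satisfies
\begin{equation}\label{resolve}
(1-\eps)\gamma(0)>(1-\eps)P_d\gamma(y)+\eps\|P_d\gamma\| .
\end{equation}
Let $\kappa_1(\eps)$ and $\kappa_2(\eps)$ be the suprema of $d/2$ and of $|y|/2$ over the points that are not resolvable.
\end{definition}

With the convention $v/\infty=0$, define
\[
\tau_n(v)=\frac{\log n}{\pi\sqrt{1-v/A}},\qquad
\ell_1=\sqrt{\tau_n(v_0)}\,\frac{|\hat u-u_0|}{\sigma_0},\qquad
\ell_2=\tau_n(v_0)\Bigl|\log\frac{\hat v}{v_0}\Bigr| .
\]

\begin{thm}\label{thm:sharp}
Fix $\eps\in(0,1/2)$, $A\in(0,\infty]$ and a compact interval $J\subset(0,A)$ of positive length. For $i=1,2$, let
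\[
\mathcal R_{n,i}(t)=\inf_{\hat u,\hat v}\ \sup_{f\in\Lambda(\eps,A),\ v_0\in J}P(\ell_i>t).
\]
If $t>\kappa_i(\eps)$, then $\mathcal R_{n,i}(t)\to0$. If $t<\kappa_i(\eps)$, then $\liminf_n\mathcal R_{n,i}(t)\ge1/2$.
\end{thm}

\begin{lemma}\label{lem:kappa}
For $\eps\le\eps_0<1/2$, with $C$ depending only on $\eps_0$,
\[
\frac\eps{2\sqrt2}\le\kappa_1(\eps)\le\frac12\log\frac1{1-2\eps},\qquad\frac\eps{1-\eps}\le\kappa_2(\eps)\le C\eps .
\]
\end{lemma}

Thus the smallest errors that can be guaranteed for $u_0$ and $\sigma_0^2$ are asymptotically
\[
\kappa_1(\eps)\,\sigma_0\Bigl(1-\frac{\sigma_0^2}A\Bigr)^{1/4}\sqrt{\frac\pi{\log n}}
\qquad\mbox{and}\qquad
\kappa_2(\eps)\,\sigma_0^2\Bigl(1-\frac{\sigma_0^2}A\Bigr)^{1/2}\frac\pi{\log n}.
\]
For example, a bound equal to twice the null variance reduces the error for the mean by only $16\%$. We have no closed form for $\kappa_1$ and $\kappa_2$, but they cancel in such comparisons. When $\eps\to0$ with $n$, we determine the rates only.

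\section{Estimating the null mean when the null effects are a minority}\label{sec:minor}
The condition $\eps<1/2$ is needed for the variance, since $\frac12\phi_{0,1}+\frac12\phi_{0,2}$ has two representations in $\Lambda(1/2)$. It is not needed for the mean. Let $p=1-\eps$ be a known lower bound on the proportion of null effects.

A peak of $S_n$ may now come from non-null effects, at a scale very different from $\sigma_0$. However, every peak gives an upper confidence bound for $u_0$, and we can take the best of these. With $\tau=(\log n)/16$, define
\[
\hat u_p=\inf\Bigl\{a+6\sqrt{\frac v{p\tau}}\ :\ S_n(a,v)\ge\frac{3p}4\Bigr\}.
\]

\begin{thm}\label{thm:minor}
There are absolute constants $n_0$ and $c>0$ such that the following holds for $n\ge n_0$ and $1/\log n\le p\le3/4$. For every $f\in\Lambda(1-p)$,
\[
P\Bigl(0\le\hat u_p-u_0\le\frac{24\,\sigma_0}{\sqrt{p\log n}}\Bigr)\ge1-2e^{-2n^{1/3}} .
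\]
For every $A\in(0,\infty]$ and every estimator $\hat u$,
\[
\sup_{\Lambda(1-p,A)}P\Bigl(|\hat u-u_0|\ge\frac{c\,\sigma_0}{\sqrt{p\log n}}\Bigr)\ge\frac25 .
\]
Consequently, there are estimators with $(\hat u-u_0)/\sigma_0\to0$ in probability, uniformly over $\Lambda(1-p_n,A)$, if and only if $p_n\log n\to\infty$.
\end{thm}

When all variances are equal and known, the rate for small $p$ is $\log^2(1/p)/\log^{3/2}n$ \cite{CDRV}. Unequal variances therefore change the dependence on $1/p$ from logarithmic to polynomial.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Lemma \ref{lem:stoch}}
For $x<0$ we have $\Psi_{k,\tau}(x)=\psi(2\tau\log|x|)$, where $\psi(y)=\int h(\lambda)e^{i\lambda y}d\lambda$ and $h(\lambda)=(1-|\lambda|)_+/m(\lambda\tau)$. By the Riemann--Lebesgue lemma $\psi(\pm\infty)=0$, so $\Psi_{k,\tau}$ is continuous and has total variation $\int|\psi'|$.

Since $|m'|\le E|\log Z^2|<\infty$, we have $|(1/m)'(s)|\le Ce^{\pi|s|}$. Hence $h$ is Lipschitz, is supported on $[-1,1]$, and satisfies $|h|+|h'|\le C\tau e^{\pi\tau}$. The Cauchy--Schwarz inequality and Plancherel's theorem give
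\[
\int|\psi'|\le\Bigl(\pi\int(1+y^2)|\psi'(y)|^2dy\Bigr)^{1/2}\le C\bigl(\|\lambda h\|_2+\|(\lambda h)'\|_2\bigr)\le C_0e^{4\tau}.
\]
Total variation is unchanged by the substitution $x\mapsto(x-a)/\sqrt v$. Integration by parts against $F_n-F$ finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:K}}
We use that $0\le k(y)\le\min(1,4/y^2)$, $\int k=2\pi$ and $|k'|\le1$. The case $x=0$ is immediate, so let $x>0$. For $t>0$ put $t'=\tau(1-e^{-t/\tau})$. Then $D_x>t$ if and only if $T_x>t'$. Also $t'\le t\le t'e^{t/\tau}$, and $t'\ge t/2$ when $t\le1$.

By (\ref{levy}), the density of $D_x$ at $t$ is $\nu_x(t')e^{-t/\tau}\le\min\{1/(2x^2),1/t\}$. The first bound gives $K\le\pi/x^2$. Splitting according to whether $|y-D_x|\ge|y|/2$, the second gives $K\le4/|y|+4\pi/|y|$. This proves the first claim. The second follows from
\[
|K(x,y)-k(y)|\le E\min(1,D_x)\le\int_0^1P(T_x>t/2)\,dt\le Cx .
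\]

For the third claim, the first allows us to assume $x\le R$ for an absolute constant $R$. We have $1-K(x,y)\ge cP(|D_x-y|\ge1)$. If $y\le2$, this probability is at least $P(T_x\ge3)\ge c\min(1,x)$. If $y>2$, it is at least $P(D_x\le1)\ge P(T_R\le1/2)>0$. \qed

\subsection{Proof of Lemma \ref{lem:accept}}
The function $K(0,\cdot)=k$ is even and $k(0)=1$. So (\ref{decomp}) shows that $(u_0,v_0)$ is accepted.

Let $(a,v)$ be accepted with $a\le u_0$, let $(x,y)$ be as in (\ref{decomp}), and put $\eta=\eps+\zeta$. The first acceptance condition gives $(1-\eps)K(x,y)\ge1-2\eps-2\zeta$. Therefore
\[
K(x,y)\ge(1-2\eps_0)/2,\qquad1-K(x,y)\le4\eta .
\]
The first inequality and Lemma \ref{lem:K} give $x+|y|\le C$. This is enough unless $\eta$ is below a small absolute constant.

For such $\eta$, the second inequality and Lemma \ref{lem:K} give $x\le C\eta$ and then $1-k(y)\le C\eta$, so $|y|\le1$. The second acceptance condition gives $|K(x,y-1)-K(x,y+1)|\le8\eta$. Hence
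\[
k(1-|y|)-k(1+|y|)\le8\eta+Cx\le C\eta .
\]
The function $k$ decreases on $[0,2]$ and $k'\le-c$ on $[1,2]$. So the left side is at least $c|y|$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
By (\ref{tuning}), $\zeta=C_0e^4\max(\Delta,\sqrt{\eps\Delta})$. Thus $\zeta\le C(\eps+\Delta)$, and $\zeta\le(1-2\eps_0)/4$ when $\Delta\le c$. Suppose that $\|F_n-F\|<\Delta$. By Lemmas \ref{lem:stoch} and \ref{lem:accept}, the accepted pairs with $a\le u_0$ form a nonempty compact set. So the scan estimator exists, lies in this set, and satisfies (\ref{det}).

For the adaptive estimator, let $\bar\eps\le\eps+\Delta$ be the smallest grid value that is at least $\eps$. Since $f\in\Lambda(\bar\eps)$, a fitted density exists and belongs to $\Lambda(\bar\eps)$. Both distribution functions are within $\Delta$ of $F_n$. Lemma \ref{lem:accept} therefore applies to both densities with the parameters $(\bar\eps,\tau,\zeta)$, and both null pairs are accepted. Apply its last assertion to the density with the larger null mean and to the null pair of the other density. This gives (\ref{det}), possibly with $\sqrt{\hat v}$ in place of $\sigma_0$. The bound on $\log(\hat v/v_0)$ shows that these two are comparable.

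Finally, (\ref{rates}) follows from (\ref{dkw}), because $\tau\ge\max(1,cL)$ for the stated $\Delta$. \qed

\subsection{Tools for the lower bounds}
We use Le Cam's two-point bound in the following form. Let $\chi^2=\int(f_1-f_2)^2/f_2$. Then, under $f_1$ or under $f_2$, any estimator of a real parameter errs by at least half the distance between its two values with probability at least
\begin{equation}\label{lecam}
\tfrac12-\tfrac14\sqrt{e^{n\chi^2}-1}.
\end{equation}
The next lemma says that either two close mixtures exist, or a solution of the heat equation separates them.

\begin{lemma}\label{lem:dual}
Let $B\ge1$, $M\ge1$, $\rho>0$ and $q=\phi_{0,B}$. Let $\theta_1,\theta_2\in\mathbb R\times(0,2B)$ and $(0,1)\in R_2\subset R_1\subset\mathbb R\times(0,2B)$. At least one of the following holds.
\begin{description}
\item[(I)] There are finite mixtures $h_i$ of $\{\phi_\theta:\theta\in R_i\}$, $i=1,2$, with
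\[
\int\bigl[\rho^{-1}(\phi_{\theta_1}-\phi_{\theta_2})+h_1-h_2\bigr]^2/q<M^{-2}.
\]
\item[(II)] There is a holomorphic solution $g$ of $g_v=g_{uu}/2$ on $\Omega=\mathbb C\times\{|v-B|<B\}$, real at real points, with
\[
g\ge0\mbox{ on }R_1,\qquad g\le1\mbox{ on }R_2,\qquad g(\theta_1)-g(\theta_2)\ge\rho .
\]
On each compact subset of $\Omega$ we have $|g|\le CM$, where $C$ depends only on that subset and on $B$.
\end{description}
\end{lemma}

{\it Proof.} The condition $|v-B|<B$ is the same as $\mathrm{Re}(1/v)>1/(2B)$. So $\int|\phi_{u,v}|^2/q$ is locally bounded on $\Omega$. The functions in brackets in (I) form a convex subset of $L^2(dx/q)$. If (I) fails, projecting $0$ onto its closure gives a real $\Psi$ with $\int\Psi^2q=M^2$ whose integral against each of them is at least $1$.

The function $g_0(\theta)=\int\Psi\phi_\theta$ is holomorphic on $\Omega$, solves the heat equation, and is bounded by $CM$ on compact sets. With $\omega=\sup_{R_2}g_0-\inf_{R_1}g_0\ge0$, it satisfies
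\[
\rho^{-1}\{g_0(\theta_1)-g_0(\theta_2)\}\ge1+\omega .
\]
In particular $\omega<\infty$, and $|\inf_{R_1}g_0|\le|g_0(0,1)|+\omega$. Take $g=(g_0-\inf_{R_1}g_0)/(1+\omega)$. \qed

To rule out (II) we need to limit how fast $g$ can vary. Let $W(z)=\log\{(1+z)/(1-z)\}$. This odd function maps the unit disc onto the strip $|\im W|<\pi/2$, and $(-1,1)$ onto $\mathbb R$.

\begin{lemma}\label{lem:tools}
{\rm (i)} Let $h$ be holomorphic on the unit disc with $|h|\le N$, where $N\ge1$, and let $|h|\le1$ on $(-1,1)$. Then $|h(z)|\le N^{(2/\pi)|\im W(z)|}$. In particular, $|h(z)|\le N^{2|\im z|}$ for $|z|\le1/2$, and $|h'(0)|\le C(1+\log N)$.

{\rm (ii)} Let $G$ be a holomorphic solution of $G_y=G_{xx}/2$ near $\mathbb C\times\{|y-y_0|\le1/8\}$. Suppose that $|G|\le N$ for $x\in[0,1]$ and $|y-y_0|\le1/8$. Then $|G(x,y_0)|\le N(1+18|x|)e^{16|x|^2}$ for all $x\in\mathbb C$.

{\rm (iii)} Let $d\ge0$, and let $g$ be a smooth nonnegative solution of $g_v=g_{uu}/2$ on $[-d,\infty)\times[v-s,v]$. Then $g(0,v)\ge E[g(-d,v-T_d);\,T_d\le s]$.
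\end{lemma}

{\it Proof.} (i) Apply the three-lines theorem to $h\circ W^{-1}$ on each half of the strip. The second bound holds because $|W'|\le8/3$ for $|z|\le1/2$. The third is Cauchy's estimate on the circle of radius $1/(2+\log N)$.

(ii) Cauchy's estimate gives $|\partial_x^{2j}G(x,y_0)|=2^j|\partial_y^jG(x,y_0)|\le N16^jj!$ for $x\in[0,1]$. Any smooth $h$ on $[0,1]$ satisfies $|h'(0)|\le2\sup|h|+\sup|h''|$. Hence $|\partial_x^{2j+1}G(0,y_0)|\le18N16^j(j+1)!$. Now sum the Taylor series at $x=0$, using that $j!/(2j)!$ and $(j+1)!/(2j+1)!$ are at most $1/j!$.

(iii) Let $\beta$ be a Brownian motion from $0$. By It\^o's formula, $g(\beta_t,v-t)$, stopped when $\beta_t=-d$ or $t=s$, is a nonnegative local martingale. It is therefore a supermartingale. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
By rescaling we may assume $A\ge2$. If $n\eps^2<1$, apply (\ref{lecam}) to the normal densities with parameters $(0,1)$ and $(-c/\sqrt n,1+c/\sqrt n)$. Both belong to $\Lambda(\eps,A)$.

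Let $n\eps^2\ge1$, so that $n^{-1/2}\le C\eps/L$. For a small absolute constant $c_1$, apply Lemma \ref{lem:dual} with $B=1$, $M=10\eps\sqrt n$, $\rho=\eps/(1-\eps)$ and
\[
\theta_1=\Bigl(-\frac{c_1\eps}{\sqrt L},\,1+\frac{c_1\eps}L\Bigr),\qquad\theta_2=(0,1),\qquad R_1=R_2=[0,1]\times[\tfrac12,\tfrac32].
\]
Suppose that (II) holds, and let $G(x,y)=g(x/\sqrt L,1+y/L)$. Lemma \ref{lem:tools}(i), in the variable $z=2(v-1)$, gives $|G(x,y)|\le(CM)^{1/L}\le C$ for $x\in[0,1]$ and complex $|y|\le1/4$. By part (ii), $|G|\le C$ for complex $|x|\le1$ and $|y|\le1/8$. Cauchy's estimates then give
\[
\eps\le\rho\le G(-c_1\eps,c_1\eps)-G(0,0)\le Cc_1\eps ,
\]
with $C$ absolute. This is false for small $c_1$, so (I) holds.

The densities $f_i=(1-\eps)\phi_{\theta_i}+\eps h_i$ belong to $\Lambda(\eps,A)$, and $f_2\ge q/2$. Thus $n\chi^2\le2n\eps^2/M^2=0.02$, and (\ref{lecam}) gives both claims. \qed

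\subsection{Proof of Theorem \ref{thm:sharp}}
For $A<\infty$ and $r$ near $1$, write
\[
z_r(v)=\sqrt{(1-v/A)/r},\qquad W_r(v)=W(z_r(v)).
\]
The dependence on $A$, in both halves of the proof, comes from the identity
\begin{equation}\label{Wprime}
-vW_1'(v)=\frac1{\sqrt{1-v/A}} .
\end{equation}

{\it The lower bound.} It suffices to treat $A<\infty$. Indeed, $\Lambda(\eps,A)\subset\Lambda(\eps)$, and $\sqrt{1-v/A}\to1$ uniformly on $J$ as $A\to\infty$. By rescaling, assume that $1$ is an interior point of $J$.

Fix $b\in(0,1)$ and a point $(d,y_*)\ne(0,0)$ that is not resolvable. Put $\tau=\tau_n(1)/b$ and $\eta=\eps/\log n$. Apply Lemma \ref{lem:dual} with $B=A$, $M=\sqrt n\log n$, $\rho=(\eps-\eta)/(1-\eps)$ and
\[
\theta_1=(u_1,1)=(-d/\sqrt\tau,1),\qquad\theta_2=(u_2,1+y_*/\tau),\quad u_2=0,\qquad R_i=[u_i,\infty)\times(0,A].
\]
We claim that (I) holds for all large $n$. Given this, the densities
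\[
f_i=(1-\eps)\phi_{\theta_i}+(\eps-\eta)h_i+\eta q
\]
belong to $\Lambda(\eps,A)$ and satisfy $n\chi^2\le n/(\eta M^2)\to0$. In the units of $\ell_1$ and $\ell_2$, their null parameters differ by $\sqrt b\,d+o(1)$ and $b|y_*|+o(1)$. The lower bound then follows from (\ref{lecam}), since $b$ and $(d,y_*)$ are arbitrary.

Suppose, on the contrary, that (II) holds along a subsequence, and let $G_n(x,y)=g(x/\sqrt\tau,1+y/\tau)$. For $1-1/A<r<1$ and $u\in[0,1]$, the function $z\mapsto g(u,A(1-rz^2))$ is bounded by $C_rM$ on the unit disc and by $1$ on $(-1,1)$. By Lemma \ref{lem:tools}(i), uniformly for $x\in[0,1]$ and $y$ in a compact subset of $\mathbb C$,
\[
\log|G_n(x,y)|\le\frac2\pi\log(C_rM)\,|\im W_r(1+y/\tau)|\longrightarrow b\sqrt{1-1/A}\,|W_r'(1)|\,|\im y| .
\]
As $r\uparrow1$, the limit tends to $b|\im y|$ by (\ref{Wprime}). By Lemma \ref{lem:tools}(ii) and Montel's theorem, a further subsequence of $G_n$ converges locally uniformly on $\mathbb C^2$. The limit $G$ is an entire solution of the heat equation with $|G(x,y)|\le Ce^{C|x|^2+b|\im y|}$. At real points,
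\[
G\ge0\mbox{ for }x\ge-d,\qquad G\le1\mbox{ for }x\ge0,\qquad G(-d,0)-G(0,y_*)\ge\frac\eps{1-\eps}.
\]
Let $\gamma_0=G(-d,\cdot)$. Lemma \ref{lem:tools}(iii) with $s\to\infty$ gives $P_d\gamma_0\le G(0,\cdot)$. Hence
\[
\|P_d\gamma_0\|\le1,\qquad(1-\eps)\gamma_0(0)\ge(1-\eps)P_d\gamma_0(y_*)+\eps .
\]

Take $0<\delta<1-b$ and $\gamma(y)=\gamma_0(y)k(\delta y)$. Then $\gamma\in\mathcal B$, $\gamma\le\gamma_0$ and $\gamma(0)=\gamma_0(0)>0$. So (\ref{resolve}) holds at $(d,y_*)$ with $\ge$ in place of $>$. We check that it is strict.
\begin{itemize}
\item If $d>0$, then $P_d\gamma(y_*)<P_d\gamma_0(y_*)$, because $\gamma<\gamma_0$ almost everywhere and $T_d$ has a density.
\item If $d=0$, then $y_*\ne0$ and $\gamma_0\le1$. The inequality is strict if $\gamma_0(y_*)>0$ or $\|\gamma\|<1$. Otherwise $\gamma(y_*)=0$ and $\gamma$ attains the value $1$, which it can do only at $0$. Then (\ref{resolve}) reads $1-\eps>\eps$, which is true.
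\end{itemize}
Thus $(d,y_*)$ is resolvable. This contradiction proves the claim.

\medskip
{\it The upper bound, step 1: from $\gamma$ to a statistic.} Fix $\gamma\in\mathcal B$, with exponent $b<1$, and a compact interval $J'\subset(0,A)$ that contains $J$ in its interior. For $\tilde v\in J'$ and $\tau=\tau_n(\tilde v)$, we construct a function $\Psi$ such that
\begin{equation}\label{lift}
E\Psi(u+\sqrt vZ)=P_{u\sqrt{\tau/\tilde v}}\,\gamma\bigl(\tau(v/\tilde v-1)\bigr)+o(1),\qquad E\Psi^2(u+\sqrt vZ)=o(n),
\end{equation}
uniformly in $u\ge0$, $0<v\le A$ and $\tilde v\in J'$.

Our $\Psi$ will vanish on $[0,\infty)$, so it is enough to consider $u=0$. The first relation then extends to $u>0$ by (\ref{sweep}), because on $\{T_u\ge v\}$ the argument of $\gamma$ is at most $-\tau$. The second extends because $\phi_{u,v}\le\phi_{0,v}$ on $(-\infty,0)$.

We shall use the following fact. Suppose that $y_n(v)$ is increasing in $v$ and equals $\tau(v/\tilde v-1)+o(1)$ wherever the latter is bounded. Then $\gamma(y_n(v))-\gamma(\tau(v/\tilde v-1))\to0$ uniformly in $v$, since $\gamma$ is Lipschitz and vanishes at $\pm\infty$.

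If $A=\infty$, take $\Psi(x)=\Psi_{\gamma,\tau}(x/\sqrt{\tilde v})$. By the Paley--Wiener theorem, $\hat\gamma$ is bounded and supported on $[-b,b]$. So $|\Psi|\le Ce^{\pi b\tau/2}=Cn^{b/2}$. Also $E\Psi(\sqrt vZ)=\gamma(\tau\log(v/\tilde v))$ by (\ref{mellin}). This gives (\ref{lift}).

If $A<\infty$, fix $b'\in(b,1)$ and put $\lambda=\tau/(\tilde v|W_r'(\tilde v)|)$. By (\ref{Wprime}), we can fix $r>1$ so close to $1$ that $\pi b\lambda\le b'\log n$ for all $\tilde v\in J'$. The function
\[
h(z)=\gamma\bigl(\lambda W_r(\tilde v)-\lambda W(z)\bigr)+\gamma\bigl(\lambda W_r(\tilde v)+\lambda W(z)\bigr)
\]
is even and holomorphic on the unit disc, with $|h|\le Cn^{b'/2}$. So $h(z)=\sum_jc_jz^{2j}$ with real $c_j$ and $|c_j|\le Cn^{b'/2}$. At $z=z_r(v)\ge0$ the second term of $h$ is uniformly $o(1)$, and the fact above applies to the first. Hence $h(z_r(v))=\gamma(\tau(v/\tilde v-1))+o(1)$ uniformly.

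Let $He_j$ be the Hermite polynomials, with $E\,He_j^2(Z)=j!$, and put $e_j(x)=He_{2j}(x/\sqrt A)/(2j-1)!!$. For $0<v\le A$,
\[
Ee_j(\sqrt vZ)=(v/A-1)^j,\qquad Ee_j^2(\sqrt vZ)\le\frac{C\,(2j)!}{\{(2j-1)!!\}^2}\le C(2j+1).
\]
The identity follows from the generating function $\sum_jHe_j(x)s^j/j!=e^{sx-s^2/2}$. For $v\ge A/4$, the inequality follows from $\phi_{0,v}\le2\phi_{0,A}$. For $v<A/4$, it follows from Cram\'er's bound $|He_j(x)|\le1.09\sqrt{j!}\,e^{x^2/4}$ \cite[22.14.17]{AS}. Define
\[
\Psi(x)=2\cdot1_{\{x<0\}}\sum_jc_j(-r)^{-j}e_j(x).
\]
Since $r>1$, the series converges in $L^2(\phi_{0,v})$, and $E\Psi^2(\sqrt vZ)\le Cn^{b'}$. Moreover $E\Psi(\sqrt vZ)=h(z_r(v))$. This gives (\ref{lift}).

\medskip
{\it The upper bound, step 2: the estimator.} Compute the scan estimator $(\tilde u,\tilde v)$ from the first half of the sample, with $\Delta=n^{-1/3}$. With $\tau=\tau_n(\tilde v)$, use the local coordinates
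\[
\xi=(x,y)=\bigl(\sqrt{\tau/\tilde v}\,(u-\tilde u),\ \tau(v/\tilde v-1)\bigr).
\]
By Theorem \ref{thm:upper}, there is a fixed compact square $Q$ such that, with probability tending to one uniformly, $\tilde v\in J'$ and the coordinates $\xi_0$ of $(u_0,v_0)$ lie in $Q$. We condition on the first half and assume this event.

Fix $\eta>0$. Let $\mathcal D$ be the compact set of pairs $(\xi_1,\xi_2)\in Q^2$ with $x_1\le x_2$ for which $x_2-x_1\ge2\kappa_1+\eta$ or $|y_2-y_1|\ge2\kappa_2+\eta$. For such a pair, $\xi_2-\xi_1$ is resolvable. Since $\mathcal B$ is invariant under translation, some $\gamma\in\mathcal B$ satisfies
\[
(1-\eps)P_{x_1-a}\gamma(y_1)>(1-\eps)P_{x_2-a}\gamma(y_2)+\eps\|P_{x_2-a}\gamma\|
\]
with $a=x_1$. Both sides are continuous in their arguments, because $\gamma$ is bounded and Lipschitz. So there are $a<x_1$, numbers $s_1>s_2$, and neighborhoods $U_i\subset\{x>a\}$ of $\xi_i$, such that the left side exceeds $s_1$ on $U_1$ and the right side is below $s_2$ on $U_2$.

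Let $Y$ be the average of $\Psi(X_j-\tilde u-a\sqrt{\tilde v/\tau})$ over the second half of the sample, with $\Psi$ from step 1. If $x_0>a$, then (\ref{lift}) applies to every component of $f$. It shows that $\mathrm{Var}(Y)\to0$ and that
\[
o(1)\le EY-(1-\eps)P_{x_0-a}\gamma(y_0)\le\eps\|P_{x_0-a}\gamma\|+o(1).
\]
Discard $U_2$ if $Y>(s_1+s_2)/2$, and discard $U_1$ otherwise. The probability that $\xi_0$ is discarded tends to zero uniformly.

Cover $\mathcal D$ by finitely many of the sets $U_1\times U_2$. This cover does not depend on $n$ or on the data. Run the corresponding tests. What remains of $Q$ contains $\xi_0$ with probability tending to one, and it contains no pair from $\mathcal D$. The smallest rectangle around it with sides parallel to the axes therefore has sides at most $2\kappa_1+\eta$ and $2\kappa_2+\eta$. Let $(\hat u,\hat v)$ correspond to its center. Then $\ell_i\le\kappa_i+\eta/2+o(1)$ with probability tending to one uniformly. \qed

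\subsection{Proof of Lemma \ref{lem:kappa}}
Let $\gamma\in\mathcal B$ with $\|\gamma\|=1$. By (\ref{bern}), $\gamma(0)-\gamma(y)\le|y|/2$. So $(0,y)$ is not resolvable when $|y|\le2\eps/(1-\eps)$. By (\ref{bern}) and (\ref{levy}),
\[
\|P_d\gamma-\gamma\|\le E\min(1,T_d/2)\le\sqrt2\,d .
\]
So $(d,0)$ is not resolvable when $(1-\eps)\sqrt2d\le\eps(1-\sqrt2d)$, that is, when $\sqrt2d\le\eps$. This proves the two lower bounds.

Next take $\gamma(y)=(1+\cos by)k(\delta y)$ with $b,\delta>0$ and $b+\delta<1$. Since $|Ee^{-ibT_d}|=e^{-d\sqrt b}$, we have $\|P_d\gamma\|\le1+e^{-d\sqrt b}$, while $\gamma(0)=2$. So $(d,y)$ is resolvable whenever $e^{-d\sqrt b}<1-2\eps$. Letting $b\uparrow1$ gives the upper bound on $\kappa_1$.

Finally, the lower bound in Theorem \ref{thm:sharp} was proved without assuming $\kappa_2<\infty$. Comparing it, for $A=\infty$, with (\ref{det}) for $\Delta=n^{-1/3}$ gives $\kappa_2\le C\eps$. \qed

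\subsection{Proof of Theorem \ref{thm:minor}}
{\it The upper bound.} By (\ref{dkw}), $\|F_n-F\|<n^{-1/3}$ with the stated probability. On this event, Lemma \ref{lem:stoch} gives $\sup|S_n-S|\le C_0n^{-1/12}\le p/4$ for large $n$. Since $S(u_0,v_0)\ge p$, we get
\[
\hat u_p\le u_0+\frac{6\sigma_0}{\sqrt{p\tau}}=u_0+\frac{24\sigma_0}{\sqrt{p\log n}}.
\]

Now suppose that $S_n(a,v)\ge3p/4$ and $\delta=u_0-a>0$. By (\ref{sweep}) and (\ref{mellin}), $S(a,v)=\int k(\tau\log(w/v))\,d\mu(w)$ for a measure $\mu$ on $(0,\infty)$ of mass at most one. Every component of $f$ has mean at least $a+\delta$. So by (\ref{levy}), $\mu$ has a density bounded by $1/(2\delta^2)$. Splitting the integral at $w=ev$ gives
\[
\frac p2\le S(a,v)\le\frac4{\tau^2}+\frac1{2\delta^2}\cdot\frac{2\pi ev}\tau\le\frac p4+\frac{9v}{\delta^2\tau}
\]
for large $n$. Hence $\delta\le6\sqrt{v/(p\tau)}$, and so $\hat u_p\ge u_0$.

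\medskip
{\it The lower bound.} Again assume $A\ge2$. Let $p_0$ and $c_1\le1/8$ be small absolute constants. For $p\ge p_0$ the claim follows from Theorem \ref{thm:lower} with $\eps=1/4$. For $p<p_0$, put $\delta^2=c_1/(p\log n)\le1/8$. Apply Lemma \ref{lem:dual} with $B=1$, $M=n$, $\rho=(1-p)/p$ and
\[
\theta_1=(-\delta,1),\quad\theta_2=(0,1),\quad R_1=[-\delta,\infty)\times[\tfrac14,\tfrac74],\quad R_2=[0,\infty)\times[\tfrac14,\tfrac74].
\]
Suppose that (II) holds. There is an absolute $c_2>0$ such that $\nu_\delta\ge c_2/\delta^2$ on $[\delta^2,2\delta^2]$. For $0\le t\le\delta^2$, define
\[
h_t(w)=\frac{c_2}{\delta^2}\int_0^tg(-\delta,w+s)\,ds .
\]
For $w\in[\frac12,\frac32]$, Lemma \ref{lem:tools}(iii) gives $0\le h_t(w)\le g(0,w+2\delta^2)\le1$. On the disc $|w-1|<1/2$, the function $h_t$ is holomorphic and bounded by $Cn$. So $|h_t'(1)|\le C\log n$ by Lemma \ref{lem:tools}(i), which means that
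\[
|g(-\delta,1+t)-g(-\delta,1)|\le C\delta^2\log n .
\]
Average this over $t\in[0,\delta^2]$ and use $h_{\delta^2}(1)\le1$. Since $g(\theta_2)\ge0$, we obtain
\[
\frac{1-p}p\le g(-\delta,1)\le\frac1{c_2}+\frac{Cc_1}p ,
\]
with $C$ absolute. This is false when $p_0$ and $c_1$ are small, so (I) holds.

Let $f_i$ be the mixture of $\phi_{\theta_i}$ and the density $h_i$ from (I), with weights $p$ and $1-p$. Both belong to $\Lambda(1-p,A)$, and $f_2\ge pq$. Thus $n\chi^2\le1/(pn)\le(\log n)/n$, and (\ref{lecam}) proves the lower bound.

For the last assertion, if $p_n\log n\to\infty$, use $\hat u_p$ with $p=\min(p_n,3/4)$. Otherwise $p_n\le R/\log n$ along a subsequence, for some $R\ge1$. The class then contains $\Lambda(1-R/\log n,A)$, and the lower bound rules out uniform consistency. \qed

\end{document}
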